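\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bg}{\mathbf g}
\newcommand{\bi}{\mathbf i}
\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bo}{\mathbf 0}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Monotone Walsh spectra, scrambled $(0,m,s)$-nets, and nonpositive covariance: beyond a conjecture of Wiart and Wong}
\author{Claude}
\date{Autonomous unpublished manuscript}

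\begin{document}
\maketitle

\begin{abstract}
We study when the estimator based on a scrambled $(0,m,s)$-net in base $b$, $s\ge2$, has at most the Monte Carlo variance. Wiart and Wong proved this for functions whose Walsh variance components are exactly $\alpha a^rx^{|\bk|}$, where $r$ counts the nonzero entries of $\bk$, $0\le x<1$ and $a=(b-1)/b$. They conjectured it for all $a\in[0,1]$. We prove the conjecture in the larger range $ax\le s(b-1)/(s-1)$. We then show that no exact formula is needed. For $m\ge2$ it suffices that the components are nonincreasing in each index, and for $m=1$ this suffices precisely when $s\le 2b-1$. Monotonicity within each ANOVA term alone suffices precisely when $m+1\ge s(b/(b-1))^{s-1}$. We also give two sufficient conditions that allow the components to grow. For prime powers $b$ and $s\le b+1$, their constants are the best ones valid for all $m$.
\end{abstract}

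\section{Introduction}

\subsection{History of the Problem}

Randomized quasi-Monte Carlo methods approximate
\[
I(f)=\int_{[0,1)^s}f(\by)\,d\by
\]
by an average over random points that are spread more evenly than independent ones. Owen's scrambled $(0,m,s)$-nets in base $b$ \cite{Owen95} are a standard choice. For every square integrable $f$, their variance is $o(1/n)$ as the number of points $n=b^m$ grows. At a fixed $n$, however, it can exceed the Monte Carlo (MC) variance by the factor $(b/(b-1))^{\min(s-1,m)}$ \cite{Owen97a,Owen97b}. One would therefore like to know for which functions nothing is lost.

Lemieux \cite{Lemieux} approached this question through the covariance of $f$ at two distinct points of the net, and settled it for monotone functions of two variables. Wiart, Lemieux and Dong \cite{WLD} treated bounded quasi-monotone functions in every dimension. Lemieux and Wiart \cite{LW} treated unanchored boxes.

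Wiart and Wong \cite{WW} placed the hypothesis on the Walsh variance components $\sigma_\bk^2(f)$, $\bk\in\N^s$, instead. They considered
\begin{equation}\label{eq:geom}
\sigma^2_\bk(f)=\alpha\,a^{r(\bk)}x^{|\bk|}\quad(\bk\ne\bo),\qquad \alpha>0,\quad a\ge0,\quad 0\le x<1,
\end{equation}
where $|\bk|$ is the sum of the entries of $\bk$ and $r(\bk)$ is the number of nonzero entries. Their main theorem says that the covariance is nonpositive when $a=(b-1)/b$. (Our $x$ is written $bx$ in that theorem.) The proof rests on a recurrence found by computer algebra, which Koutschan and Wong \cite{KW} later derived in several other ways. Wiart and Wong conjectured that every $a\in[0,1]$ works. To our knowledge this has remained open.

\subsection{The Use of Double Counting}

Condition \eqref{eq:geom} prescribes every component exactly. We replace it by inequalities between neighbouring components. For $s\ge2$ and $m\ge1$, we show that a scrambled $(0,m,s)$-net does no worse than MC in each of the following situations.
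\begin{enumerate}
\item The components are nonincreasing in each index, and either $m\ge2$ or $s\le2b-1$. The statement is false in all remaining cases. This is our main result, Theorem~\ref{thm:main}.
\item The components have the form $\alpha\prod_jw_j(k_j)$ with $w_j(0)=1$, $w_j(1)\le s(b-1)/(s-1)$ and $w_j(k+1)\le b\,w_j(k)$ for $k\geq1$ (Theorem~\ref{thm:product}). The conjecture is a special case (Corollary~\ref{cor:conj}).
\item The components at the $s$ upper neighbours of each $\bk\neq\bo$ sum to at most $\Lambda(b,s)\sigma_\bk^2$, for an explicit $\Lambda(b,s)\ge s(b-1)/(s-1)$ (Theorem~\ref{thm:sum}).
\item The components are nonincreasing within each ANOVA term, and $m+1\ge s(b/(b-1))^{s-1}$. The statement is false for all smaller $m$ (Theorem~\ref{thm:anova}).
\end{enumerate}
If $b$ is a prime power and $s\le b+1$, increasing any one of the constants in items 2 and 3 makes the statement false for some $m$.

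The proofs need no computer algebra. The covariance is a weighted sum of the components, and the sign of a weight depends only on the level $|\bk|$. We count the edges of $\N^s$ between consecutive levels in two ways, and so charge each positive term to negative terms below it. This is the counting behind the LYM inequality of Sperner theory. For products we start from the idea, due to \cite{WLD}, of expanding in the probabilities that two points share an elementary interval. The coefficients in \cite{WLD} are nonnegative, and we reach the optimal constant by allowing them to alternate in sign.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:pdf} estimates the weights. Section~\ref{sec:decay} introduces the decay conditions, and Section~\ref{sec:count} proves the theorems.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\N=\{0,1,\dots\}$, functions $f$ are real valued, and $b\ge2$, $m\ge1$, $s\ge2$ are integers. We put
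\[
n=b^m,\qquad \beta=\frac b{b-1},\qquad \omega^*=\frac{s(b-1)}{s-1}.
\]
The unit vectors are $\be_1,\dots,\be_s$, vectors are compared entrywise, and $\supp\bk=\{j:k_j>0\}$.

Let $\bU_1,\dots,\bU_n$ each be uniform on $[0,1)^s$, and let $\hat I_n(f)=\frac1n\sum_if(\bU_i)$. Write $\hat I_{MC,n}(f)$ for the same average over independent points. If $(I,J)$ is a uniformly chosen pair of distinct indices, then, as in \cite{Lemieux},
\begin{equation}\label{eq:var}
\var(\hat I_n(f))=\var(\hat I_{MC,n}(f))+\frac{n-1}{n}\cov(f(\bU_I),f(\bU_J)).
\end{equation}
We say that the points \emph{do no worse than MC for $f$} if this covariance is nonpositive, or equivalently if $\var(\hat I_n(f))\le\var(\hat I_{MC,n}(f))$.

\subsection{Scrambled $(0,m,s)$-Nets}

For $\bg\in\N^s$, an elementary $\bg$-interval is a box $\prod_j[a_jb^{-g_j},(a_j+1)b^{-g_j})\subseteq[0,1)^s$ with integers $a_j$. A $(0,m,s)$-net in base $b$ is a set of $n$ points with exactly one point in every elementary interval of volume $b^{-m}$. We use three standard facts \cite[Chapter 4]{Nied}.
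\begin{itemize}
\item For $m=1$, nets exist for all $b$ and $s$.
\item For $m\ge2$, a net can exist only if $s\le b+1$.
\item If $b$ is a prime power and $s\le b+1$, nets exist for all $m$.
\end{itemize}

Let $\gamma(y,z)=\sup\{i:\lfloor b^iy\rfloor=\lfloor b^iz\rfloor\}$, apply $\gamma$ to vectors entrywise, and let $D_\bi=\{(\by,\bz):\gamma(\by,\bz)=\bi\}$. As in \cite{WLD,WW}, a \emph{scrambled} net is a randomization in which every point is uniform and every pair of distinct points that lay in $D_\bi$ becomes uniform on $D_\bi$. Owen's scrambling has this property.

Distinct points of a net share fewer than $m$ leading digits in each coordinate. Hence $(\bU_I,\bU_J)$ has a joint pdf $\psi$ that is a finite linear combination of indicators of sets $D_\bi$. The elementary $\bg$-interval around a point of the net contains $\max(b^{m-|\bg|},1)$ points, so
\begin{equation}\label{eq:pairs}
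b^{|\bg|}\,\mathbb P\big(\gamma(\bU_I,\bU_J)\ge\bg\big)=\frac{n-b^{\min(|\bg|,m)}}{n-1}.
\end{equation}

\subsection{Walsh Functions}

The base $b$ Walsh functions $\wal_\bl$, $\bl\in\N^s$, are an orthonormal basis of $L^2([0,1)^s)$; see \cite[Appendix A]{DP}. Denote the coefficients of $f$ by $\hat f(\bl)$ and set
\[
L_\bk=\{\bl:\lfloor b^{k_j-1}\rfloor\le l_j<b^{k_j}\text{ for all }j\},\qquad
\sigma_\bk^2=\sigma_\bk^2(f)=\sum_{\bl\in L_\bk}|\hat f(\bl)|^2 .
\]
Then $|L_\bk|=\prod_j\ell_{k_j}$, where $\ell_0=1$ and $\ell_k=(b-1)b^{k-1}$ for $k\ge1$. The components with $\supp\bk=u$ make up the ANOVA term of $f$ indexed by $u$.

We call $(\sigma^2_\bk)_{\bk\ne\bo}$ the \emph{spectrum} of $f$. The span of each block of Walsh functions is closed under conjugation, so every nonnegative summable family is the spectrum of a real function. Our counterexamples will therefore be given as spectra.

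Let $W_\bk(\by,\bz)=\sum_{\bl\in L_\bk}\wal_\bl(\by)\overline{\wal_\bl(\bz)}$. The formula for the Walsh--Dirichlet kernel reads
\begin{equation}\label{eq:kernel}
K_\bg(\by,\bz):=b^{|\bg|}\,1[\gamma(\by,\bz)\ge\bg]=\sum_{\bk\le\bg}W_\bk(\by,\bz).
\end{equation}
The $W_\bk$ are real and mutually orthogonal. They satisfy $\iint W_\bk^2=|L_\bk|$ and $\iint W_\bk(\by,\bz)f(\by)f(\bz)\,d\by\,d\bz=\sigma_\bk^2$.

\section{Walsh Coefficients of the Joint PDF}\label{sec:pdf}

For $r\ge1$, $c\ge0$ and $\bk\neq\bo$, define
\begin{equation}\label{eq:Psi}
\Psi(r,c)=-\beta^{r-1}\sum_{i=c}^{r-1}\binom{r-1}{i}\Big(-\frac1b\Big)^i,\qquad
\Psi_\bk=\Psi\big(r(\bk),\max(|\bk|-m,0)\big).
\end{equation}
The next proposition is known. Formula \eqref{eq:Q} is from \cite{WW}, the numbers $1+\Psi_\bk$ are Owen's gain coefficients \cite{Owen97a}, and \eqref{eq:box} restates the pair counts of \cite{WLD}. We include a short proof that covers every integer base.

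\begin{proposition}\label{prop:Q}
For a scrambled $(0,m,s)$-net in base $b$ and $f\in L^2([0,1)^s)$,
\begin{equation}\label{eq:Q}
(n-1)\cov(f(\bU_I),f(\bU_J))=Q:=\sum_{\bk\ne\bo}\sigma^2_\bk\Psi_\bk .
\end{equation}
Moreover, for all $\bg\in\N^s$,
\begin{equation}\label{eq:box}
\sum_{\bo\ne\bk\le\bg}|L_\bk|\Psi_\bk=1-b^{\min(|\bg|,m)}.
\end{equation}
\end{proposition}

\begin{proof}
Each indicator of a set $D_\bi$ is a finite linear combination of the $K_\bg$. Thus $\psi$ is a finite sum $\sum_\bk\hat\psi_\bk W_\bk$ with $\hat\psi_\bo=1$, and the covariance equals $\sum_{\bk\ne\bo}\hat\psi_\bk\sigma^2_\bk$. Integrating $\psi K_\bg$ and using \eqref{eq:pairs} gives \eqref{eq:box} with $(n-1)\hat\psi_\bk$ in place of $\Psi_\bk$.

It remains to identify these numbers. Let $r=r(\bk)\ge1$ and $k=|\bk|$. By inclusion--exclusion, $(n-1)|L_\bk|\hat\psi_\bk$ is the $r$th backward difference of $t\mapsto1-b^{\min(t,m)}$ at $t=k$. The first difference is $-(b-1)b^{t-1}1[t\le m]$, so
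\[
(n-1)|L_\bk|\hat\psi_\bk=-(b-1)b^{k-1}\sum_{i\ge\max(k-m,0)}\binom{r-1}i\Big(-\frac1b\Big)^i.
\]
Dividing by $|L_\bk|=(b-1)^rb^{k-r}$ gives $(n-1)\hat\psi_\bk=\Psi_\bk$.
\end{proof}

We will need the signs of the weights and a comparison between consecutive levels.

\begin{lemma}\label{lem:Psi}
\begin{enumerate}
\item[(i)] $\Psi(r,0)=-1$, $\Psi(r,1)=\beta^{r-1}-1$, and $\Psi(r,c)=0$ for $c\ge r$. In particular, $\Psi_\bk=0$ if some $k_j>m$.
\item[(ii)] $\Psi(r,c)\le0$ for even $c$, and $\Psi(r,c)\ge0$ for odd $c$.
\item[(iii)] For $r\ge2$ and $c\ge1$,
\[
|\Psi(r,c+1)|\le\frac{r-1}{cb}|\Psi(r,c)|,\qquad
|\Psi(r,c+1)|\le\frac{r-1}{c(b-1)}|\Psi(r-1,c)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the binomial theorem, together with the fact that $k_j>m$ implies $|\bk|-m\ge r(\bk)$.

Put $q=1/b$. For $1\le c\le r-1$, the sum in \eqref{eq:Psi} is a Taylor remainder of $(1-t)^{r-1}$ at $t=q$. Hence
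\[
\Psi(r,c)=(-1)^{c+1}\beta^{r-1}c\binom{r-1}{c}\int_0^q(q-t)^{c-1}(1-t)^{r-1-c}\,dt,
\]
which gives (ii). In (iii) we may assume $c\le r-2$, and then
\[
|\Psi(r,c+1)|=\beta^{r-1}(r-1)\binom{r-2}{c}\int_0^q(q-t)^{c}(1-t)^{r-2-c}\,dt.
\]
The first inequality follows from $q-t\le q(1-t)$ and $\binom{r-2}c\le\binom{r-1}c$. The second follows from $q-t\le q$ and $\beta q=1/(b-1)$.
\end{proof}

\section{Decay Conditions on Walsh Coefficients}\label{sec:decay}

\begin{definition}
We consider the following conditions on a spectrum.
\begin{enumerate}
\item[$(\mathrm M)$] $\sigma^2_{\bk+\be_j}\le\sigma^2_\bk$ for all $\bk\ne\bo$ and all $j$.
\item[$(\mathrm A)$] $\sigma^2_{\bk+\be_j}\le\sigma^2_\bk$ for all $\bk\ne\bo$ and all $j\in\supp\bk$.
\item[$(\mathrm S_\lambda)$] $\sum_{j=1}^s\sigma^2_{\bk+\be_j}\le\lambda\sigma^2_\bk$ for all $\bk\ne\bo$.
\item[$(\mathrm P_{\omega,\rho})$] $\sigma_\bk^2=\alpha\prod_{j}w_j(k_j)$ for all $\bk\ne\bo$, where $\alpha>0$ and the nonnegative sequences $w_j$ satisfy $w_j(0)=1$, $w_j(1)\le\omega$, and $w_j(k+1)\le\rho\,w_j(k)$ for $k\ge1$.
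\end{enumerate}
\end{definition}

The spectrum \eqref{eq:geom} satisfies $(\mathrm P_{ax,x})$, and it satisfies $(\mathrm M)$ when $ax\le1$.

These conditions do not require $f$ itself to be monotone. For example, let
\[
f(\by)=\sum_{u\subseteq\{1,\dots,s\}}c_u\prod_{j\in u}\sqrt{12}\,(y_j-\tfrac12).
\]
Averaging $\sqrt{12}(y-\frac12)$ over the elementary intervals of length $b^{-k}$ gives a function of squared norm $1-b^{-2k}$. It follows that
\[
\sigma_\bk^2=c_{\supp\bk}^2\,(b^2-1)^{r(\bk)}b^{-2|\bk|}.
\]
So $(\mathrm A)$ always holds, and $(\mathrm M)$ holds if $|c_v|\le|c_u|$ for $\emptyset\ne u\subseteq v$, whatever the signs. If $|c_u|=\tau^{|u|}$, we obtain \eqref{eq:geom} with $a=\tau^2(b^2-1)$ and $x=b^{-2}$. The theorem of \cite{WW} then covers the single value $\tau^2=1/(b(b+1))$, while Corollary~\ref{cor:conj} covers all $\tau^2\le sb^2/((s-1)(b+1))$.

We now sort the terms of $Q$ by level. Put $\phi(r)=\beta^{r-1}-1$ and, for $k\ge1$,
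\[
S_k=\sum_{|\bk|=k}\sigma^2_\bk,\qquad A_k=\sum_{|\bk|=k}\phi(r(\bk))\,\sigma^2_\bk .
\]
By Lemma~\ref{lem:Psi}(i),
\begin{equation}\label{eq:split}
Q=A_{m+1}-\sum_{k=1}^mS_k+T,\qquad T=\sum_{|\bk|\ge m+2}\sigma_\bk^2\Psi_\bk .
\end{equation}
The tail $T$ is controlled by a mild assumption.

\begin{lemma}\label{lem:tail}
If $s\le3$, or if $(\mathrm S_{2(b-1)})$ holds, then $T\le0$.
\end{lemma}

\begin{proof}
If $s\le3$, only the level $m+2$ contributes to $T$, and its weights are nonpositive.

Now assume $(\mathrm S_{2(b-1)})$. Let $c\ge2$ be even and $|\bl|=m+c+1$. We claim that
\[
\Psi_\bl\le\frac1{2(b-1)}\sum_{j\in\supp\bl}|\Psi_{\bl-\be_j}|.
\]
If $r=r(\bl)=1$, the left side is zero. Otherwise each of the $r$ vectors $\bl-\be_j$ has $r$ or $r-1$ nonzero entries, so Lemma~\ref{lem:Psi}(iii) gives $\Psi_\bl\le\frac{r}{2(b-1)}|\Psi_{\bl-\be_j}|$. Averaging over $j$ proves the claim. Consequently
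\[
\sum_{|\bl|=m+c+1}\sigma^2_\bl\Psi_\bl
\le\sum_{|\bk|=m+c}\frac{|\Psi_\bk|}{2(b-1)}\sum_{j=1}^s\sigma^2_{\bk+\be_j}
\le-\sum_{|\bk|=m+c}\sigma_\bk^2\Psi_\bk .
\]
Summing over even $c\ge2$ gives $T\le0$.
\end{proof}

For product spectra we have an exact expression.

\begin{lemma}\label{lem:product}
Let $\theta>0$ and assume $(\mathrm P_{\theta(b-1),b})$. There are independent random variables $G_1,\dots,G_s\in\{0,\dots,m\}$ with $\mathbb P(G_j\ge k)=w_j(k)/(\theta\ell_k)$ for $1\le k\le m$. Put
\[
H_r=\binom sr^{-1}\sum_{|u|=r}\E\Big[b^{\min(\sum_{j\in u}G_j,\;m)}-1\Big].
\]
Then $0=H_0\le H_1\le\dots\le H_s$ and
\begin{equation}\label{eq:product}
Q=-\alpha\sum_{r=0}^s\binom sr\theta^r(1-\theta)^{s-r}H_r .
\end{equation}
\end{lemma}

\begin{proof}
Since $\ell_1=b-1$ and $\ell_{k+1}=b\ell_k$ for $k\geq1$, the numbers $w_j(k)/(\theta\ell_k)$, $k\ge1$, are nonincreasing and lie in $[0,1]$. So the $G_j$ exist, and
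\[
w_j(k)=\ell_k\,\E\big[(1-\theta)1[k=0]+\theta\,1[k\le G_j]\big],\qquad 0\le k\le m.
\]
Let $\mathbf G_u$ have entries $G_j$ for $j\in u$ and $0$ elsewhere. Multiplying over $j$ gives
\[
\prod_jw_j(k_j)=\sum_u\theta^{|u|}(1-\theta)^{s-|u|}\,|L_\bk|\,\mathbb P(\bk\le\mathbf G_u),\qquad \bk\in\{0,\dots,m\}^s.
\]
All other $\bk$ have $\Psi_\bk=0$. We multiply by $\alpha\Psi_\bk$, sum over $\bk\ne\bo$, and apply \eqref{eq:box} with $\bg=\mathbf G_u$ to obtain \eqref{eq:product}.

Finally, $H_r$ is the expectation obtained when $u$ consists of the first $r$ coordinates in an independent uniform random ordering. The quantity being averaged is nondecreasing in $r$.
\end{proof}

\begin{remark}
For $\theta=1$, formula \eqref{eq:product} becomes $Q=-\alpha\,\E[b^{\min(G_1+\dots+G_s,m)}-1]$. This case, which uses only the nonnegative expansions of \cite{WLD}, already contains the theorem and the conjecture of \cite{WW}.
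\end{remark}

\section{Employing Double Counting}\label{sec:count}

By Proposition~\ref{prop:Q}, a net does no worse than MC for $f$ exactly when $Q\le0$. We begin with product spectra and then remove the product structure.

\begin{theorem}\label{thm:product}
Every scrambled $(0,m,s)$-net in base $b$ does no worse than MC for every $f\in L^2([0,1)^s)$ satisfying $(\mathrm P_{\omega^*,b})$.

If $b$ is a prime power and $s\le b+1$, both constants are optimal: for each $\omega>\omega^*$ the statement with $(\mathrm P_{\omega,b})$ fails for some $m$, and for each $\rho>b$ the statement with $(\mathrm P_{b-1,\rho})$ fails for some $m$.
\end{theorem}

\begin{proof}
Take $\theta=s/(s-1)$ in Lemma~\ref{lem:product}. Then
\[
Q=-\frac{\alpha}{(s-1)^s}\sum_{r=0}^s(-1)^{s-r}\binom srs^rH_r .
\]
The ratio of consecutive numbers $\binom srs^r$ is $s(s-r)/(r+1)\ge1$ for $0\le r<s$. So the terms of the alternating sum have nondecreasing absolute values, and the last term is nonnegative. Pairing terms from the top shows that the sum is nonnegative. Thus $Q\le0$.

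\emph{The constant $\omega^*$.} Let $\omega>\omega^*$ and $\theta=\omega/(b-1)>s/(s-1)$. Take $\alpha=1$, $w_j(k)=\theta\ell_k$ for $1\le k\le g$, $w_j(k)=0$ for $k>g$, and $m=(s-1)g$. Then every $G_j$ equals $g$, and $H_r=b^{\min(r,s-1)g}-1$. As $g\to\infty$, formula \eqref{eq:product} gives
\[
b^{-m}Q\to-\theta^s-s\theta^{s-1}(1-\theta)=\theta^{s-1}\big((s-1)\theta-s\big)>0.
\]

\emph{The constant $b$.} Let $\rho>b$. Take $\alpha=1$, $w_j(k)=(b-1)\rho^{k-1}$ for $1\le k\le g$, $w_j(k)=0$ for $k>g$, and $m=sg-d$ for a fixed integer $d$. Write $\bk=(g,\dots,g)-\bi$ with $\bi\in\N^s$. The ratio $\sigma^2_\bk/w_1(g)^s$ equals $\rho^{-|\bi|}$ when all $k_j\ge1$, and it is always at most $\rho^{s-|\bi|}$. The weights are bounded independently of $g$. By dominated convergence, as $g\to\infty$,
\[
\frac{Q}{w_1(g)^s}\to q_d:=\sum_{\bi\in\N^s}\rho^{-|\bi|}\,\Psi\big(s,\max(d-|\bi|,0)\big).
\]
Because $\rho>b$, the sums below converge absolutely. Using \eqref{eq:Psi} and $\sum_{c\le i}b^c=\beta b^i$, we get
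\begin{align*}
\sum_{d\in\mathbb Z}b^dq_d
&=(1-b/\rho)^{-s}\sum_{c\in\mathbb Z}b^c\,\Psi\big(s,\max(c,0)\big)\\
&=-(1-b/\rho)^{-s}\beta^s\sum_{i=0}^{s-1}\binom{s-1}i(-1)^i=0.
\end{align*}
Since $q_d<0$ for $d\le0$, some $q_d$ is positive. For that $d$ and large $g$ we have $Q>0$.
\end{proof}

\begin{corollary}\label{cor:conj}
If $f$ satisfies \eqref{eq:geom} with $ax\le\omega^*$, then every scrambled $(0,m,s)$-net in base $b$ does no worse than MC for $f$. In particular, this holds for all $a\in[0,1]$ and $x\in[0,1)$, as conjectured in \cite{WW}. For a scrambled $(0,s-1,s)$-net, the bound $\omega^*$ cannot be replaced by $\omega^*+1/(s-1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:product} with $w_j(k)=ax^k$ for $k\ge1$, and note that $\omega^*>1$.

For the last claim, let $m=s-1$, $\omega=\omega^*+1/(s-1)$ and $a=\omega/x$. As $x\to0$, the quantity $\sigma_\bk^2/\alpha$ tends to $\omega^{|\bk|}$ on $\{0,1\}^s$ and to $0$ elsewhere. The sum defining $Q$ is finite, so
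\[
Q/\alpha\to\beta^{s-1}\omega^s-(1+\omega)^s+1.
\]
Bernoulli's inequality gives $\omega/(1+\omega)=1-\frac{s-1}{sb}\ge\beta^{-(s-1)/s}$. Hence the limit is at least $1$.
\end{proof}

Next we find the best constant in $(\mathrm S_\lambda)$. Let
\[
F_r(\lambda)=\sum_{i=0}^{r-1}\frac{r!}{(r-i)!}\,\lambda^{-i}.
\]
For $r\ge2$ this decreases from $\infty$ to $1$ on $(0,\infty)$. Let $\lambda_r$ be the solution of $F_r(\lambda)=\beta^{r-1}$, and put $\Lambda(b,s)=\min_{2\le r\le s}\lambda_r$.

\begin{theorem}\label{thm:sum}
We have $\omega^*\le\Lambda(b,s)\le2(b-1)$. Every scrambled $(0,m,s)$-net in base $b$ does no worse than MC for every $f\in L^2([0,1)^s)$ satisfying $(\mathrm S_{\Lambda(b,s)})$. If $b$ is a prime power and $s\le b+1$, then for each $\lambda>\Lambda(b,s)$ the statement with $(\mathrm S_\lambda)$ fails for some $m\le s-1$.
\end{theorem}

\begin{proof}
The upper bound holds because $\lambda_2=2(b-1)$. For the lower bound, note that $F_1=1$ and $F_r(\lambda)=1+(r/\lambda)F_{r-1}(\lambda)$. Also $r/\omega^*\ge(r-1)(\beta-1)$ for $r\le s$. Induction on $r$ gives
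\[
F_r(\omega^*)\ge1+(r-1)(\beta-1)\beta^{r-2}\ge\beta^{r-1},
\]
so $\lambda_r\ge\omega^*$.

Now assume $(\mathrm S_\lambda)$ with $\lambda=\Lambda(b,s)$. Lemma~\ref{lem:tail} gives $T\le0$. For $1\le i\le m$, applying the hypothesis $i$ times gives
\[
\lambda^iS_{m+1-i}\ge\sum_{|\bk|=m+1-i}\ \sum_{j_1,\dots,j_i=1}^s\sigma^2_{\bk+\be_{j_1}+\dots+\be_{j_i}}.
\]
Let $|\bl|=m+1$ and $r=r(\bl)$, so that $r-1\le m$. For $i\le r-1$, the term $\sigma_\bl^2$ occurs on the right at least $r!/(r-i)!$ times, once for each ordered choice of distinct $j_1,\dots,j_i\in\supp\bl$. Dividing by $\lambda^i$ and summing over $i$, we obtain
\[
\sum_{k=1}^mS_k\ge\sum_{|\bl|=m+1}\big(F_{r(\bl)}(\lambda)-1\big)\sigma_\bl^2\ge A_{m+1}.
\]
By \eqref{eq:split}, $Q\le0$.

Conversely, suppose $\lambda>\lambda_r$ with $2\le r\le s$, and take $m=r-1$. Put $\sigma_\bk^2=(r-|\bk|)!\,\lambda^{|\bk|-r}$ on $\{0,1\}^r\times\{0\}^{s-r}$, and $\sigma^2_\bk=0$ elsewhere. This spectrum satisfies $(\mathrm S_\lambda)$, and \eqref{eq:split} gives $Q=\beta^{r-1}-F_r(\lambda)>0$.
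\end{proof}

Condition $(\mathrm A)$ allows the ANOVA terms to have arbitrary relative sizes. It leads to an exact threshold for the number of points.

\begin{theorem}\label{thm:anova}
A scrambled $(0,m,s)$-net in base $b$ does no worse than MC for all $f\in L^2([0,1)^s)$ satisfying $(\mathrm A)$ if and only if $m+1\ge s\beta^{s-1}$.
\end{theorem}

\begin{proof}
Suppose $m+1\ge s\beta^{s-1}$. Then $m\ge2$, so $s\le b+1$. Since $Q$ is linear in the spectrum, we may assume that $\sigma^2_\bk=0$ unless $\supp\bk$ equals a fixed set $u$ of size $r\geq1$. We have $m+1\ge r\beta^{r-1}$, that is,
\begin{equation}\label{eq:threshold}
m+1-r\ge r\phi(r)\ge\frac{r(r-1)}{b-1}.
\end{equation}
For $k\ge r$, double counting and $(\mathrm A)$ give
\begin{equation}\label{eq:lym}
(k+1-r)S_{k+1}=\sum_{|\bk|=k,\ \supp\bk=u}\ \sum_{j\in u}k_j\,\sigma^2_{\bk+\be_j}\le kS_k .
\end{equation}
Thus $S_k/\binom{k-1}{r-1}$ is nonincreasing for $k\ge r$, and
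\[
\sum_{k=1}^mS_k\ge\frac{\binom mr}{\binom m{r-1}}S_{m+1}=\frac{m+1-r}{r}S_{m+1}\ge\phi(r)S_{m+1}=A_{m+1}.
\]

It remains to show $T\le0$. This is clear for $r=1$, so let $r\geq2$. Let $c\ge2$ be even and $k=m+c$. By \eqref{eq:threshold}, $(r-1)^2\le b(k+1-r)$. Together with $r-1\le b$, this gives
\[
k(r-1)=(k+1-r)(r-1)+(r-1)^2\le2b(k+1-r).
\]
By \eqref{eq:lym} and Lemma~\ref{lem:Psi}(iii),
\[
S_{k+1}\Psi(r,c+1)\le\frac{k}{k+1-r}\cdot\frac{r-1}{2b}\,S_k|\Psi(r,c)|\le-S_k\Psi(r,c).
\]
Summing over $c$ gives $T\le0$, and hence $Q\le0$.

Conversely, suppose $m+1<s\beta^{s-1}$. Let $r=\min(s,m+1)\ge2$ and $|u|=r$. Put $\sigma^2_\bk=1$ if $\supp\bk=u$ and $|\bk|\le m+1$, and $\sigma_\bk^2=0$ otherwise. Then $(\mathrm A)$ holds and
\[
Q=\binom m{r-1}\phi(r)-\binom mr=\binom m{r-1}\Big(\beta^{r-1}-\frac{m+1}r\Big)>0.\qedhere
\]
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
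Consider a scrambled $(0,m,s)$-net in base $b$ with $m\ge2$ or $s\le2b-1$. Let $f\in L^2([0,1)^s)$ satisfy $\sigma^2_{\bk+\be_j}(f)\le\sigma^2_\bk(f)$ for all $\bk\ne\bo$ and all $j$. Then
\[
\cov(f(\bU_I),f(\bU_J))\le0\quad\text{and}\quad\var(\hat I_n(f))\le\var(\hat I_{MC,n}(f)).
\]
If $m=1$ and $s\ge2b$, both inequalities fail for some such $f$.
\end{theorem}

\begin{proof}
\emph{Case $m\ge2$.} Here $s\le b+1$. If $b=2$, then $s\le3$. If $b\ge3$, then $s\le2(b-1)$, so $(\mathrm M)$ implies $(\mathrm S_{2(b-1)})$. In both cases $T\le0$ by Lemma~\ref{lem:tail}.

We next show that
\begin{equation}\label{eq:key}
(s-r)\,\phi(r+1)\le r+1,\qquad 1\le r\le s.
\end{equation}
This is trivial for $r=s$, so let $r\le s-1\le b$, and put $h(r)=(b+1-r)\beta^r$. For $1\le r\le b$,
\[
\frac{h(r+1)}{h(r)}=\frac{b-r}{b+1-r}\cdot\frac b{b-1}\le1.
\]
Hence $h(r)\le h(1)=b^2/(b-1)\le b+2$. It follows that $(s-r)\phi(r+1)\le h(r)-(b+1-r)\le r+1$, which proves \eqref{eq:key}.

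Each $\bl$ can be written as $\bk+\be_j$ in exactly $r(\bl)$ ways. If $r(\bk)=r$, then $r$ of the vectors $\bk+\be_j$ have $r$ nonzero entries, and the other $s-r$ have $r+1$. So for $k\ge1$, by $(\mathrm M)$ and \eqref{eq:key},
\begin{align*}
A_{k+1}&=\sum_{|\bk|=k}\sum_{j=1}^s\frac{\phi(r(\bk+\be_j))}{r(\bk+\be_j)}\,\sigma^2_{\bk+\be_j}\\
&\le\sum_{|\bk|=k}\Big(\phi(r(\bk))+\frac{s-r(\bk)}{r(\bk)+1}\,\phi(r(\bk)+1)\Big)\sigma^2_\bk
\le A_k+S_k .
\end{align*}
Since $\phi(1)=0$, we have $A_1=0$. Therefore $A_{m+1}\le S_1+\dots+S_m$, and \eqref{eq:split} gives $Q\le0$.

\emph{Case $m=1$.} Now $\Psi_\bk=0$ unless $\bk\in\{0,1\}^s$. Let $B_r$ be the sum of $\sigma_\bk^2$ over such vectors with $r$ ones. By \eqref{eq:Psi},
\[
Q=\sum_{r=1}^s(-1)^r(b-1)^{1-r}B_r .
\]
Double counting and $(\mathrm M)$ give $(r+1)B_{r+1}\le(s-r)B_r$ for $r\ge1$. If $s\le2b-1$, this implies $B_{r+1}\le(b-1)B_r$. Pairing each odd $r$ with $r+1$ then gives $Q\le0$.

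If $s\ge2b$, the spectrum $\sigma_\bk^2=1[|\bk|\le2]$ satisfies $(\mathrm M)$ and has $Q=-s+\binom s2/(b-1)>0$.

The statements about the variance follow from \eqref{eq:var}.
\end{proof}

\begin{remark}
The hypothesis cannot be relaxed to $\sigma^2_{\bk+\be_j}\le\rho\,\sigma^2_\bk$ with an absolute constant $\rho>1$. For a $(0,2,3)$-net in base $2$, the spectrum $\rho^{|\bk|}1[|\bk|\le3]$ has $Q=9\rho^3-6\rho^2-3\rho>0$.

The same happens in large bases. Let $b$ be a large prime, $s=b$ and $m=\lfloor\sqrt b\rfloor$. Put $\sigma^2_\bk=\rho^{|\bk|}$ for $\bk\in\{0,1\}^s$ with $|\bk|\le m+1$, and $\sigma_\bk^2=0$ otherwise. For $k\le m$ we have $S_k/S_{k+1}\le\eta:=(m+1)/(\rho(s-m))<1$. Thus
\[
\frac{Q}{S_{m+1}}\ge\frac m{b-1}-\frac{\eta}{1-\eta}=\frac{1-1/\rho+o(1)}{\sqrt b},
\]
which is positive for large $b$.
\end{remark}

We end with the average case. The arXiv version of \cite{WW} phrases it in terms of the mean function. Second moments are needed instead, because the covariance is quadratic in $f$: the functions $f$ and $-f$ have the same covariance and average to zero.

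\begin{corollary}\label{cor:avg}
Consider a scrambled $(0,m,s)$-net in base $b$. Let $f$ be a jointly measurable random field on $[0,1)^s$, independent of the net, with $\E\|f\|_2^2<\infty$. Then
\[
\E\big[\var(\hat I_n(f)\mid f)\big]\le\E\big[\var(\hat I_{MC,n}(f)\mid f)\big]
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The net and the spectrum $(\E\,\sigma^2_\bk(f))_{\bk\ne\bo}$ satisfy the sufficient conditions of one of Theorems~\ref{thm:product}, \ref{thm:sum}, \ref{thm:anova} and \ref{thm:main}.
\item[(ii)] The kernel $R(\by,\bz)=\E[f(\by)f(\bz)]$ equals $\prod_j\kappa_j(|y_j-z_j|)$ with nonincreasing $\kappa_j\colon[0,1]\to[0,\infty)$, or is a mixture of such products.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because $Q$ is linear in the spectrum.

For (ii), note that $\E\,\sigma_\bk^2(f)=\iint RW_\bk$. This is linear in $R$, so it suffices to treat one product. In that case $\iint RW_\bk=\prod_jv_j(k_j)$, where $v_j(k)=\iint\kappa_j(|y-z|)W_k(y,z)\,dy\,dz$ and $W_k$ is the one-dimensional kernel.

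Fix $j$. Let $\bar\kappa(i)$ be the mean of $\kappa_j(|y-z|)$ over the one-dimensional set $D_i$, and put $\bar\kappa(-1)=0$. The law of $|y-z|$ on $D_i$ is its law on $D_0$ scaled by $b^{-i}$, so $\bar\kappa$ is nondecreasing. Hence, off the diagonal,
\[
\bar\kappa(\gamma(y,z))=\sum_{g\ge0}t_gK_g(y,z),\qquad t_g=b^{-g}\big(\bar\kappa(g)-\bar\kappa(g-1)\big)\ge0 .
\]
Since $W_k$ is constant on each $D_i$, formula \eqref{eq:kernel} gives $v_j(k)=\ell_k\sum_{g\ge k}t_g$. In particular $v_j$ is nonnegative, with sum at most $\kappa_j(0)$. If some $v_j(0)=0$, the spectrum vanishes. Otherwise it satisfies $(\mathrm P_{b-1,b})$ with $w_j=v_j/v_j(0)$, and Theorem~\ref{thm:product} applies.
\end{proof}

Part (ii) covers centred Gaussian fields with squared exponential covariance and arbitrary length scales. It also covers scale mixtures of these covariances, such as the Mat\'ern family. These are practical measures of the kind sought in \cite{WW}.

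\section{Conclusions and Future Work}

The geometric form of the spectrum in \cite{WW} is not needed for a nonpositive covariance. Once $m\ge2$, a nonincreasing spectrum is enough for every scrambled $(0,m,s)$-net. A product spectrum may even grow by the factor $b$ from each positive index to the next.

Several questions remain. The constants in Theorems~\ref{thm:product} and~\ref{thm:sum} are optimal when all $m$ are considered together, and we have not determined the best constants for each fixed $m$. For the family \eqref{eq:geom}, with $b$ a prime power and $s\le b+1$, Corollary~\ref{cor:conj} locates the best bound on $ax$ only to within $1/(s-1)$. Finally, all our proofs use \eqref{eq:pairs}, which is special to $t=0$. It would be useful to have comparable conditions for particular constructions with $t>0$, such as Sobol' points.

\end{document}
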